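# Worst-case update counts in boundary control of $2\times2$ semilinear hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a piecewise constant boundary input must be updated to stabilize a $2\times2$ semilinear hyperbolic system exponentially. The systems are globally Lipschitz, have coefficients of bounded variation in space, and do not reflect at the actuated end. The state is measured, and the model, including the future of its time-varying boundary condition, is known. If the nonlinearities have uniformly Hölder continuous derivatives near the origin, every decay rate is achieved globally with $O(\log t)$ updates up to time $t$. There is such a system for which order $\log t$ updates are needed even to keep the state bounded. Matching worst-case bounds are also given for weaker moduli of continuity. For time-invariant systems that are continuously differentiable near the origin, uniformly in space, finitely many updates suffice. Without differentiability, order $t$ updates can be necessary.

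## I. Introduction

This paper concerns the boundary-actuated semilinear system

$$
\begin{aligned}
u_t&=-\lambda^u(x)u_x+f^u(w,x), & u(0,t)&=g(v(0,t),t),\\
v_t&=\phantom{-}\lambda^v(x)v_x+f^v(w,x), & v(1,t)&=U(t),
\end{aligned}\tag{1}
$$

on $x\in[0,1]$, $t\ge0$, with state $w=(u,v)$ and initial condition $w_0$. The input $U$ is constant on the intervals $[t_k,t_{k+1})$. The update times $0=t_0<t_1<\dots$ are finite in number or tend to infinity, and $n(t)$ denotes the number of updates in $(0,t]$.

Equations of this type describe transport in pipelines, channels and road traffic [2]. If $U$ may vary continuously, the state can be brought to zero in finite time, by backstepping in the linear case [3] and by prediction along characteristics in the semilinear case [4].

Event-triggered controllers spare the actuator by holding the input between updates. Designs for linear hyperbolic systems include [5]–[8], and an abstract Lipschitz setting is treated in [9]. For (1), Strecker, Cantoni and Aamo [1] update the input when the predicted value of $v(0,\cdot)$ crosses a threshold. Where these works bound the holding times $t_{k+1}-t_k$ from below, the bound is a constant, which gives $n(t)=O(t)$. In the other direction, [10] exhibits a linear infinite-dimensional feedback loop for which no trigger combines a uniform dwell time with bounded trajectories. We know of no earlier result on how slowly $n(t)$ can grow for (1).

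This paper shows that the answer depends on the smoothness of the data at the origin and on whether $g$ depends on time. We measure smoothness by a gauge $H$, defined in Section II-A, and set $\Phi(t)=\int_0^t ds/H(s)$. Under the global Lipschitz and bounded-variation assumptions stated there, and with a known model, the worst-case order of $n(t)$ needed for exponential decay is as follows.

| | Lipschitz only | unbounded gauge $H$ | Hölder derivatives |
|---|---|---|---|
| time-varying $g$ | $t$ | $\Phi(t)$ | $\log t$ |
| time-invariant $g$ | $t$ | bounded | bounded |

The upper bounds hold at every decay rate and with a positive dwell time. With Hölder derivatives, each holding time is eventually at least a fixed fraction of the elapsed time. The lower bounds apply to all piecewise constant inputs, however they are generated.

The design combines the predictor of [4] with volume contraction, as used in the theory of attractors [11], and a variant of the weak greedy algorithm for reduced bases [12]. Spending surplus decay on longer holding times is also the idea of performance barriers [8], [13]. The main lower bound uses an elementary case of Turán's power sum method [14].

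Section II collects the assumptions and basic estimates. The controller is developed in Section III, with the time-invariant case in Section III-A. Section IV gives the examples that prove the lower bounds, and Section V concludes.

## II. Preliminaries

### A. Assumptions

Solutions are broad solutions, that is, they satisfy the equations integrated along characteristics, as in [1], [4]. We write $f=(f^u,f^v)$, $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the $L^\infty$ norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the $L^1$ and $L^2$ norms. Initial conditions belong to $L^\infty$.

**(A1)** The speeds have bounded variation and a positive lower bound. The functions $f$ and $g$ are measurable, vanish at the zero state, and are globally Lipschitz in the state, uniformly in $x$ and $t$.

**(A2)** There is a nondecreasing $V:[0,1]\to\mathbb R$ such that $|f^v(w,x)-f^v(w,x')|\le|V(x)-V(x')|\,|w|$.

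A *gauge* is a concave, nondecreasing, 1-Lipschitz function $H$ on $[0,\infty)$ with $H(0)=1$. Thus $1\le H(s)\le1+s$ and $\Phi(t)\to\infty$.

**(A3)** There are constants $K,\alpha>0$ and a *linear model* $f_0=F(x)w$, $g_0=r(t)v$, itself satisfying (A1) and (A2), with the following property. For every $s\ge0$, the remainders $f-f_0$ and $g-g_0$ have Lipschitz constant at most $Ke^{-\alpha H(s)}$ on the states of norm at most $e^{-s}$, uniformly in $x$ and $t$.

By *model data* we mean the bounds in these assumptions, including $K$ and $\alpha$ but not $H$. In this section, $C$ denotes constants depending only on the model data.

**Remark 1.** For $H\equiv1$, (A3) follows from (A1), and $\Phi(t)=t$. If the state derivatives of $f$ and $g$ are Hölder continuous near zero, uniformly in $x$ and $t$, then the linearization satisfies (A3) with $H(s)=1+s$, and $\Phi(t)=\log(1+t)$. If these derivatives are only continuous at zero, uniformly in $x$ and $t$, then (A3) holds with some unbounded gauge. The bounded-variation conditions are additional to those of [1]. They allow jumps in $x$.

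### B. Characteristic coordinates

Define

$$
\tau^v(x)=\int_x^1\frac{dx'}{\lambda^v},\qquad \xi(x)=\int_0^x\Big(\frac1{\lambda^u}+\frac1{\lambda^v}\Big)dx',\qquad T=\xi(1).
$$

Following [4], we use the predicted state $(p,q)(\xi(x),t)=w(x,t+\tau^v(x))$. On $\xi\in[0,T]$ it satisfies

$$
\begin{aligned}
p_t+p_\xi&=\bar f^u(p,q,\xi), & p(0,t)&=\bar g(q(0,t),t),\\
q_\xi&=-\bar f^v(p,q,\xi), & q(T,t)&=U(t),
\end{aligned}\tag{2}
$$

where

$$
\bar f^u=\frac{\lambda^vf^u}{\lambda^u+\lambda^v},\qquad \bar f^v=\frac{\lambda^uf^v}{\lambda^u+\lambda^v},\qquad \bar g(v,t)=g(v,t+\tau^v(0)).
$$

Since $q$ solves an ODE in $\xi$, the state of (2) is $p(t)=p(\cdot,t)$ alone.

By [1, Sec. II-B] and [4, App. A], $w(\cdot,t)$ determines the solution at all $(x,t')$ with $t\le t'<t+\tau^v(x)$, as well as $p(t)$. These quantities are bounded by $C\|w(\cdot,t)\|$. In particular,

$$
\|p(t)\|\le C\|w(\cdot,t)\|.\tag{3}
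$$

An exponential bound on $(p,q)$ in terms of $\|p(0)\|$ therefore gives one on $w$ in terms of $\|w_0\|$, at the same rate.

**Lemma 2.** Let $p,q$ be bounded and absolutely continuous along their characteristics during $[s,t]$. Suppose that, for constants $l,d\ge0$,

$$
|p_t+p_\xi|,\ |q_\xi|\le l(|p|+|q|)+d,\qquad |p(0,\cdot)|\le l|q(0,\cdot)|+d,\qquad |q(T,\cdot)|\le d.
$$

Then, with $C$ depending only on $l$ and $T$,

$$
\|p(t)\|+\|q(t)\|\le Ce^{C(t-s)}(\|p(s)\|+d).
$$

If $t-s\ge T$, then $\|p(s)\|$ can be replaced by $\|p(s)\|_2$.

*Proof.* Gronwall's inequality in $\xi$ gives $\|q(t)\|\le C(\|p(t)\|_1+d)$, and the same bound follows for $|p(0,t)|$. Integration along the characteristics of $p$ then gives

$$
\|p(t)\|_1\le\|p(s)\|_1+C\int_s^t(\|p(t')\|_1+d)\,dt'.
$$

Hence $\|q(t)\|+|p(0,t)|\le Ce^{C(t-s)}(\|p(s)\|_1+d)$. Finally, apply Gronwall's inequality along each characteristic of $p$. It lasts at most $T$ and starts either at time $s$ or at $\xi=0$. If $t-s\ge T$, it starts at $\xi=0$. ∎

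The lemma applies to solutions of (2) and to differences of solutions. Its last assertion is an instance of the smoothing effect studied in [15]. It relies on the absence of reflection at $x=1$.

### C. Contraction of volumes

Let $S(t,s)$ map $p(s)$ to $p(t)$ in the linear model with $U=0$. Let $\operatorname{vol}(z_1,\dots,z_W)$ be the volume of the parallelepiped spanned by $z_1,\dots,z_W$ in $L^2(0,T)$.

**Lemma 3.** There is $B$, depending only on the model data, such that for all $s\ge0$, all integers $m,W\ge1$ and all $z_k\in L^\infty$, the operator $S=S(s+mT,s)$ satisfies

$$
\operatorname{vol}(Sz_1,\dots,Sz_W)\le(B/\sqrt W)^{mW}\operatorname{vol}(z_1,\dots,z_W).
$$

*Proof.* By iteration and a change of basis, it suffices to treat $m=1$ and orthonormal $z_k$. Lemma 2 gives $\|\sum_kc_kSz_k\|\le C$ whenever $\sum_kc_k^2=1$. Taking a countable dense set of such $c$ shows that $\sum_k(Sz_k)(\xi)^2\le C^2$ almost everywhere. So $\sum_k\|Sz_k\|_2^2\le C^2T=:B^2$. The claim follows from Hadamard's inequality and the arithmetic–geometric mean inequality. ∎

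### D. Continuous-time control and fast sampling

We need the finite-time controller of [4], together with a bound on its rate of change.

**Lemma 4.** Assume (A1) and (A2). For every $s\ge0$ and $p(s)\in L^\infty$ there is an input $U^*$ on $[s,s+T]$ that gives $p(s+T)=0$. Its supremum and Lipschitz constant are at most $C\|p(s)\|$.

*Proof.* As in [4], solve the differential equations in (2) with the boundary conditions $p(0,t)=q(0,t)=0$, and set $U^*(t)=q(T,t)$. Since $\bar g(0,t)=0$, this is the solution of (2) with input $U^*$. Gronwall's inequality in $\xi$ gives $|p|,|q|\le m:=C\|p(s)\|$. The same argument on the triangle $\xi\le t-s$ shows that the solution vanishes there. Hence $p(s+T)=0$.

Fix $s\le t<t+h\le s+T$ and put $D(\xi)=q(\xi,t+h)-q(\xi,t)$. Shifting the integration variable in the equation for $q(\cdot,t+h)$ gives

$$
D(\xi)=\int_0^{(\xi-h)^+}\Big[\bar f^v\big((p,q)(\eta,t),\eta\big)-\bar f^v\big((p,q)(\eta+h,t+h),\eta+h\big)\Big]d\eta+O(mh).
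$$

By (2),

$$
p(\eta+h,t+h)=p(\eta,t)+O(mh),\qquad q(\eta+h,t+h)=q(\eta,t)+D(\eta)+O(mh).
$$

Moreover, $\bar f^v$ satisfies (A2) with some nondecreasing $\bar V$, and

$$
\int_0^{T-h}(\bar V(\eta+h)-\bar V(\eta))\,d\eta\le Ch.
$$

Therefore $|D(\xi)|\le Cmh+C\int_0^\xi|D|$, and so $|D(T)|\le Cmh$. ∎

Suppose that $U^*$ is sampled and held with period $T/N$. Lemma 2, applied to the difference of the two solutions, gives $\|p(s+T)\|\le C\|p(s)\|/N$. For any $\Gamma>0$ we can thus fix $N$ so that

$$
\|p(s+T)\|\le e^{-\Gamma T}\|p(s)\|.\tag{4}
$$

We call this a *short cycle*. During it, $p,q$ and $U$ are bounded by $C\|p(s)\|$. It plays the part of the state-dependent threshold in [1, Sec. III].

## III. Control with growing holding times

We first show that, in the linear model, a fixed number of widely separated updates gives a prescribed contraction rate over a horizon of any length. The nonlinear remainder then determines how long the horizon may be.

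Fix a starting time $s$, an integer $W\ge1$ and a positive integer multiple $\Delta$ of $T$. For $k=0,\dots,W$ let $b_k=s+3k\Delta$. For $k\ge1$, the *pulses of block $k$* are the inputs

$$
\mathbf 1_{[\sigma,b_k)},\qquad \sigma\in\Sigma_k:=[b_{k-1}+\Delta,\ b_{k-1}+\Delta+T].
$$

We use one pulse from each block:

$$
U=\sum_{k=1}^Wa_k\mathbf 1_{[\sigma_k,b_k)},\qquad\sigma_k\in\Sigma_k.\tag{5}
$$

The times $s,\sigma_1,b_1,\dots,\sigma_W,b_W$ are at least $\Delta$ apart.

Let $\mathcal D_k$ be the set of states at time $b_W$ produced from rest by the pulses of block $k$ in the linear model. Let $\mathcal D_0=\{S(b_W,s)z:\|z\|\le1\}$. The next lemma says that each block can imitate everything that precedes it.

**Lemma 5.** There is $C_0>0$, depending only on the model data, such that the following holds with $E=e^{C_0W\Delta}$. All elements of $\mathcal D_0,\dots,\mathcal D_W$ have norm at most $E$. For $0\le j<k\le W$, the set $\mathcal D_j$ lies in $E$ times the closed absolutely convex hull of $\mathcal D_k$ in $L^\infty$.

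*Proof.* The norm bound follows from Lemma 2. Constant factors can be absorbed into $E$ because $\Delta\ge T$.

An element $y\in\mathcal D_j$ is the endpoint of a trajectory whose input vanishes after $s'=b_{k-1}+\Delta$, and $\|p(s')\|\le Ce^{CW\Delta}$. Apply Lemma 4 to the linear model at time $s'$, and extend $U^*$ by zero outside $\Sigma_k$. By linearity, $y$ is the response from rest to $-U^*$.

The sampled versions of $U^*$ converge to it in $L^\infty$, so their responses converge by Lemma 2. Each sampled version is a linear combination of pulses of block $k$. The coefficients are its jumps, including those at both ends of $\Sigma_k$. By Lemma 4, their absolute values sum to at most $C\|p(s')\|\le E$. ∎

**Lemma 6.** For every $\Gamma>0$ there are integers $W$ and $M\ge3W+2$ and a constant $C_1$, depending only on $\Gamma$ and the model data, with the following property. For all $s$ and $\Delta$ as above and all $z\in L^\infty$, some input (5) with $|a_k|\le e^{C_1\Delta}\|z\|$ takes the linear model from $p(s)=z$ to

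$$
\|p(s+M\Delta)\|\le\tfrac12e^{-\Gamma M\Delta}\|z\|.
$$

*Proof.* We may assume $\|z\|=1$. Choose $W$ with $B/\sqrt W\le e^{-(\Gamma+1)T}$. For $M$ to be fixed below, let

$$
S=S(s+(M-1)\Delta,b_W),\qquad \psi_0=S\,S(b_W,s)z.
$$

All distances and inner products below are in $L^2$.

The pulses are selected backwards in time. Start with $Z_{W+1}=\{0\}$. For $k=W,\dots,1$, choose $\psi_k\in S\mathcal D_k$ such that

$$
h_k:=\operatorname{dist}(\psi_k,Z_{k+1})\ge\tfrac12\sup_{\psi\in S\mathcal D_k}\operatorname{dist}(\psi,Z_{k+1}),
$$

and set $Z_k=\operatorname{span}(\psi_k,\dots,\psi_W)$. Let $\sigma_k$ be the starting time of a pulse that produces $\psi_k$.

The map $y\mapsto\operatorname{dist}(Sy,Z_{k+1})$ is a continuous seminorm on $L^\infty$. Lemma 5 therefore gives

$$
\operatorname{dist}(\psi_j,Z_{k+1})\le2Eh_k,\qquad0\le j<k\le W.\tag{6}
$$

In particular, $\operatorname{dist}(\psi_0,Z_1)\le2Eh_k$ for every $k$. The product of the $h_k$ is $\operatorname{vol}(\psi_1,\dots,\psi_W)$. By Lemmas 3 and 5,

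$$
\operatorname{dist}(\psi_0,Z_1)\le2E(h_1\cdots h_W)^{1/W}\le2\sqrt T\,E^2e^{-(\Gamma+1)(M-1-3W)\Delta}.\tag{7}
$$

The $\psi_k$ with $h_k>0$ form a basis of $Z_1$. Put $a_0=1$, put $a_k=0$ if $h_k=0$, and choose the remaining $a_k$ so that $\sum_{k=0}^Wa_k\psi_k$ is orthogonal to $Z_1$. This sum is the state at time $s+(M-1)\Delta$, and (7) bounds its $L^2$ norm. The last assertion of Lemma 2 gives

$$
\|p(s+M\Delta)\|\le e^{C'\Delta}e^{-(\Gamma+1)M\Delta},
$$

with $C'$ independent of $M$ and $\Delta$. It suffices to take $M\ge C'+(\log2)/T$.

It remains to bound the amplitudes. If $h_k>0$, let $e_k\in Z_k$ be the unit vector orthogonal to $Z_{k+1}$ with $\langle\psi_k,e_k\rangle=h_k$. Then

$$
a_kh_k=-\sum_{j<k}a_j\langle\psi_j,e_k\rangle .
$$

By (6), $|\langle\psi_j,e_k\rangle|\le2Eh_k$ for $j<k$. The possibly very small factor $h_k$ cancels, leaving $|a_k|\le2E\sum_{j<k}|a_j|$. Hence $\sum_k|a_k|\le(1+2E)^W\le e^{C_1\Delta}$. ∎

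Given a rate $\gamma>0$, take $\Gamma=\gamma+3$ in (4) and Lemma 6. The controller has two further parameters $\beta,H_*>0$.

**Algorithm 1.** Set $s=0$ and repeat the following steps.

1. Compute $p(s)$ from $w(\cdot,s)$.
2. If $H(s)<H_*$ or $s<1+\log^+\|p(0)\|$, run a short cycle and increase $s$ by $T$.
3. Otherwise run a *long cycle*: set $\Delta=T\lfloor\beta H(s)/T\rfloor$, apply the input of Lemma 6 with $z=p(s)$, and increase $s$ by $M\Delta$.

**Theorem 7.** Assume (A1)–(A3) and let $\gamma>0$. There are $\beta,H_*,c,C>0$, depending only on $\gamma$ and the model data, such that for every $w_0\in L^\infty$, system (1) under Algorithm 1 satisfies

$$
\|w(\cdot,t)\|+|U(t)|\le Ce^{-\gamma t}\|w_0\|,\qquad t\ge0.\tag{8}
$$

All holding times are at least $c$, and

$$
t_{k+1}-t_k\ge cH(t_k)\quad\text{whenever } t_k\ge C(1+\log^+\|w_0\|).\tag{9}
$$

Moreover, $n(t)\le C\big(1+\log^+\|w_0\|+\Phi(t)\big)$.

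*Proof.* Consider a long cycle starting at $s$. By Lemmas 2 and 6, the input and the nonlinear solution satisfy

$$
|U|,\ \|p\|,\ \|q\|\le e^{C_2\Delta}\|p(s)\|\tag{10}
$$

throughout the cycle.

Suppose that the right-hand side is at most $e^{-s}$. Compare the solution with that of the linear model, for the same input and the same state at time $s$. By (A3), the difference satisfies Lemma 2 with $d=Ke^{-\alpha H(s)}e^{C_2\Delta}\|p(s)\|$. Therefore

$$
\|p(s+M\Delta)\|\le\big(\tfrac12e^{-\Gamma M\Delta}+Ke^{-\alpha H(s)+C_3\Delta}\big)\|p(s)\|.\tag{11}
$$

The positive constants $C_2,C_3$ depend only on $\Gamma$ and the model data. Choose the parameters so that

$$
\beta(C_2+C_3+\Gamma M)\le\min\{1,\alpha/2\},\qquad \beta H_*\ge T,\qquad Ke^{-\alpha H_*/2}\le\tfrac12.\tag{12}
$$

We show by induction that $\|p(s)\|\le e^{-\Gamma s}\|p(0)\|$ at the start of every cycle. Short cycles preserve this bound by (4). In a long cycle, $C_2\Delta\le H(s)\le1+s$ and $\|p(0)\|\le e^{s-1}$. The right-hand side of (10) is thus at most $e^{(2-\Gamma)s}\le e^{-s}$. So (11) applies, and by (12) its bracket is at most $e^{-\Gamma M\Delta}$. This completes the induction.

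For $t$ in a long cycle, (12) gives $C_2\Delta+\gamma(t-s)\le1+s$. The right-hand side of (10) is therefore at most $e^{1-2s}e^{-\gamma t}\|p(0)\|$. Together with the bound during short cycles and Section II-B, this proves (8).

Holding times in short cycles equal $T/N$. After the first long cycle, all cycles are long, $\Delta$ is nondecreasing, and $U$ remains zero across cycle boundaries. An update $t_k$ in a long cycle is thus followed by a holding time of at least $\Delta\ge\beta H(s)/2$. Also $H(t_k)\le H(s)+M\Delta\le2H(s)$. An update in a short cycle with $t_k\ge T+1+\log^+\|p(0)\|$ has $H(t_k)\le H_*+T$. These bounds prove the dwell time and (9).

Finally, $H$ is 1-Lipschitz, so $\Phi$ increases by at least $c/(1+c)$ over each holding interval that satisfies (9). This gives the bound on $n(t)$. ∎

**Remark 8 (Hölder derivatives).** For $H(s)=1+s$, (9) says that the update times eventually grow geometrically. Only $O(\log\log(1/\varepsilon))$ updates occur before the time from which (8) guarantees $\|w\|\le\varepsilon$.

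**Remark 9 (Required forecast).** A long cycle uses $r$ over its whole length, a much longer forecast than is needed in [1]. This forecast need not be exact. Suppose that the state derivatives are uniformly Lipschitz, $F(x)=\partial_wf(0,x)$, and $|r(t)-\partial_vg(0,t)|\le\eta$ for some $\eta\in(0,1)$. Then (A3) holds with $H(s)=1+\min\{s,\log(1/\eta)\}$ and with model data independent of $\eta$. The holding times eventually exceed $c\log(1/\eta)$. Step 1 and the short cycles still use the exact model, but only over a bounded horizon.

### A. Finitely many updates for time-invariant linearizations

If $r$ is constant, the pulses can place the state on a strong stable manifold. The proof uses the classical Lyapunov–Perron method [16].

**Theorem 10.** Assume (A1)–(A3) with $H$ unbounded and $r$ constant. For every $\gamma>0$ there is $C$, depending on $\gamma$ and the system, such that every $w_0\in L^\infty$ admits a piecewise constant input satisfying (8) with at most $C(1+\log^+\|w_0\|)$ updates in total. The updates are at least $1/C$ apart, and $U=0$ after the last one.

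*Proof.* The proof of Lemma 3 shows that $S(T,0)$ extends to a Hilbert–Schmidt operator on $L^2$, which maps $L^2$ boundedly into $L^\infty$. Hence $A=S(T,0)^3$ is compact on $L^\infty$.

Choose $\vartheta\in(0,e^{-3\gamma T})$ that is not the modulus of an eigenvalue of $A$. Let $P$ be the real spectral projection for the eigenvalues of modulus greater than $\vartheta$. Its range $X$ is finite-dimensional, and $A$ is invertible on $X$.

Take $\Delta=T$ and $W=\max\{1,\dim X\}$. The set $P\mathcal D_0$ spans $X$, so by Lemma 5 every $P\mathcal D_k$ spans $X$. We can therefore choose $y_k\in\mathcal D_k$ successively so that $Py_1,\dots,Py_W$ span $X$. Write $Ya=\sum_ka_ky_k$, and fix a linear right inverse of $PY:\mathbb R^W\to X$. By time invariance, the same pulses can be shifted to any starting time $s$.

Apply (5) to the nonlinear system with $p(s)=z$, and keep $U=0$ afterwards. The states $z_j=p(s+3(W+j)T)$ satisfy

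$$
z_0=Ya+A^Wz+R(z,a),\qquad z_{j+1}=Az_j+R_j(z_j).\tag{13}
$$

The remainders vanish at zero. Their Lipschitz constants on balls about zero tend to zero with the radius, uniformly in $s$ and $j$. To see this, apply Lemma 2 first to the difference of two solutions. Then apply it, using (A3), to the deviation of that difference from its linear counterpart.

Given $d\in L^\infty$ and a sequence with $\sup_j\vartheta^{-j}\|d_j\|<\infty$, define $a$ (through the right inverse) and $z_j$ by

$$
\begin{aligned}
PYa&=-Pd-\sum_{i\ge0}A^{-1-i}Pd_i,\\
z_j&=A^j(I-P)(Ya+d)+\sum_{i<j}A^{j-1-i}(I-P)d_i-\sum_{i\ge j}A^{j-1-i}Pd_i .
\end{aligned}
$$

Then $z_0=Ya+d$ and $z_{j+1}=Az_j+d_j$. The spectral gap at $\vartheta$ gives

$$
|a|+\sup_j\vartheta^{-j}\|z_j\|\le C\big(\|d\|+\sup_j\vartheta^{-j}\|d_j\|\big).
$$

Substitute $d=A^Wz+R(z,a)$ and $d_j=R_j(z_j)$. There are $C',\varrho>0$, independent of $s$, such that for $\|z\|\le\varrho$ the resulting map is a contraction of the ball of radius $C'\|z\|$, in the norm on the left. Its fixed point solves (13). By Lemma 2, the corresponding $p,q$ and $U$ are bounded by $Ce^{-\gamma(t-s)}\|z\|$ for all $t\ge s$.

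By (3) and (4), at most $C(1+\log^+\|w_0\|)$ short cycles bring $\|p\|$ below $\varrho$. At most $2W+1$ further updates follow. ∎

The open-loop unstable system simulated in [1, Sec. IV] satisfies these assumptions. It can thus be driven to the origin at any exponential rate with finitely many updates. This is a statement about the nominal system, since a perturbation off the stable manifold calls for further updates.

## IV. Examples and lower bounds

In both examples the two speeds are equal and constant, $f^u=0$, and $\bar f^v=\kappa(\xi)p$. Write $y(t)=q(0,t)$. Set $G(t)=\bar g(y(t),t)$ for $t\ge0$, and $G(-\xi)=p(\xi,0)$. Then (2) becomes

$$
p(\xi,t)=G(t-\xi),\qquad y(t)=U(t)+\int_0^T\kappa(\xi)G(t-\xi)\,d\xi.\tag{14}
$$

### A. A time-varying system

**Theorem 11.** For every gauge $H$ there is a system satisfying (A1)–(A3), with $g$ piecewise constant in time and model data independent of $H$, that has the following property. For every $\delta>0$ there is an initial condition of norm $\delta$ for which every piecewise constant input with $\sup_t\|w(\cdot,t)\|<\infty$ satisfies

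$$
\liminf_{t\to\infty}\frac{n(t)}{\Phi(t)}\ge\frac1{560}.
$$

*Proof.* The system alternates between linear amplification and a rectifying step. The rectifier produces a ramp, which a small number of jumps cannot cancel accurately.

*Construction.* Take $\lambda^u=\lambda^v=2/7$, so that $T=7$. Let $f^u=0$ and $f^v=2\kappa(7x)u$, where $\Lambda=32e^{24}$ and

$$
\kappa(\xi)=\begin{cases}0,&0\le\xi<3,\\ \Lambda\sum_{m\in\mathbb Z}2^{-|m|}e^{2\pi\mathrm im\xi},&3\le\xi<5,\\ \xi-5,&5\le\xi\le7.\end{cases}
$$

Define the even convex function

$$
\rho(v)=\int_0^{|v|}e^{-H(\log^+(1/\eta))}d\eta.
$$

Its Lipschitz constant on $|v|\le e^{-s}$ is at most $e^{-H(s)}$. Integrating over $[v/2,v]$ only, and using that $H$ is 1-Lipschitz, gives

$$
\rho(v)\ge\tfrac14\,v\,e^{-H(\log^+(1/v))},\qquad v>0.\tag{15}
$$

Divide time into phases $[s_i,s_{i+1})$ by setting

$$
s_0=0,\qquad H_i=H(s_i),\qquad J_i=\lceil H_i\rceil,\qquad s_{i+1}=s_i+4J_i+6.
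$$

Phase $i$ contains the *gates* $[s_i+4j,s_i+4j+1)$, $j=0,\dots,J_i$. Let $\bar g(v,t)=v$ on the gates with $j<J_i$, and $\bar g(v,t)=\rho(v)$ on the last gate of each phase. Let $\bar g=0$ at all other times, including negative ones. Assumptions (A1)–(A3) hold with $K=\alpha=1$, the linear model being obtained by replacing $\rho$ with zero.

Take $u(\cdot,0)=\delta\mathbf 1_{(3/7,5/7]}$ and $v(\cdot,0)=0$. Then $G=\delta\mathbf 1_{[-6,-5)}$ on $[-7,0)$. Define

$$
\mu_i=\int_{s_i-6}^{s_i-5}G(t)\,dt .
$$

Thus $\mu_0=\delta$, and $\mu_{i+1}\ge0$ is the integral of $G$ over the last gate of phase $i$.

*One phase.* Fix $i$, write $J=J_i$, and let $n_i$ be the number of updates in $(s_i,s_{i+1})$. For $\sigma\in[0,1)$, let $Y_j(\sigma)$ and $U_j(\sigma)$ be the values of $y$ and $U$ at time $s_i+4j+\sigma$.

On each gate, only the preceding gate contributes to the integral in (14), with $[-6,-5)$ preceding the very first one. The lags lie in $(5,7)$ for $j=0$ and in $(3,5)$ for $j\ge1$. Consequently,

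$$
Y_0(\sigma)=U_0(\sigma)+\mu_i\sigma+\text{const},\qquad \widehat Y_j(m)=\widehat U_j(m)+\Lambda2^{-m}\widehat Y_{j-1}(m),
$$

for $1\le j\le J$ and $m\ge1$, where $\widehat Y(m)=\int_0^1Y(\sigma)e^{-2\pi\mathrm im\sigma}d\sigma$.

Let the jumps of $U$ in the interiors of the gates have sizes $a_\nu$ and times $s_i+4j_\nu+\sigma_\nu$. There are at most $n_i$ of them. Solving the recursion gives, for $m\ge1$,

$$
\frac{2\pi\mathrm im\,\widehat Y_J(m)}{(\Lambda2^{-m})^J}=\Theta(m):=-\mu_i+\sum_\nu a_\nu\Lambda^{-j_\nu}\Big[\big(2^{j_\nu}e^{-2\pi\mathrm i\sigma_\nu}\big)^m-\big(2^{j_\nu}\big)^m\Big].
$$

The right-hand side is also defined at $m=0$, where $\Theta(0)=-\mu_i$. It is a linear combination of $L=2n_i+1$ powers $\zeta_l^m$ with $|\zeta_l|\ge1$, repetitions being allowed.

Following Turán, put $Q(\zeta)=\prod_{l=1}^L(1-\zeta/\zeta_l)=\sum_{m=0}^LQ_m\zeta^m$. Then

$$
Q_0=1,\qquad \sum_m|Q_m|\le2^L,\qquad \sum_mQ_m\Theta(m)=0.
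$$

It follows that

$$
\mu_i\le2^L\max_{1\le m\le L}|\Theta(m)|\le2\pi L\,2^{L(J+1)}\Lambda^{-J}\|Y_J\|_1\le2^{5LJ}\Lambda^{-J}\|Y_J\|_1,
$$

where we used $2\pi L\le8^L$ and $J\ge1$. By the choice of $\Lambda$, and since $2^{10}<e^7$,

$$
\|Y_J\|_1\ge\mu_i\,e^{(24-7n_i)J_i}.\tag{16}
$$

This bound does not depend on the sizes or positions of the jumps.

*Summation over phases.* Jensen's inequality gives $\mu_{i+1}\ge\rho(\|Y_J\|_1)$, so all $\mu_i$ are positive. If $w$ is bounded, then (3) and (14) give $\mu_i\le\|p(s_i)\|\le R$ for some $R\ge1$. Set $\ell_i=\log(R/\mu_i)\ge0$.

Insert the right-hand side of (16) into (15). The argument of $H$ is at most $\ell_i+7n_iJ_i$, and $\log4\le2J_i$. Hence

$$
\ell_{i+1}\le\ell_i+H(\ell_i)+(14n_i-22)J_i.\tag{17}
$$

Since $H$ is concave and nondecreasing, and $s_{i+1}-s_i\ge H_i$, every $\ell\ge0$ satisfies

$$
H(\ell)\le H_{i+1}+\ell\,\frac{H_{i+1}-H_i}{s_{i+1}-s_i}\le H_{i+1}+\ell\Big(\frac{H_{i+1}}{H_i}-1\Big).
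$$

We also have $J_i/2\le H_{i+1}\le11J_i$. Dividing (17) by $H_{i+1}$ therefore gives

$$
\frac{\ell_{i+1}}{H_{i+1}}\le\frac{\ell_i}{H_i}-1+28n_i .
$$

Summing and using $\ell_i\ge0$ yields $28\,n(s_i)\ge i-\ell_0$. Finally, $\Phi(s_{i+1})-\Phi(s_i)\le10J_i/H_i\le20$. Thus $28\,n(t)\ge\Phi(t)/20-1-\ell_0$ for all $t$, which proves the claim. ∎

For $H(s)=1+s$, the only nonlinearity in this system has a Lipschitz derivative and equals $v^2/(2e)$ on $|v|\le1$. An occasional quadratic reflection is thus enough to force order $\log t$ updates.

### B. A time-invariant system without differentiability

Theorem 11 shows that a constant $r$ cannot be dropped from the assumptions of Theorem 10. The next example shows that an unbounded gauge cannot be dropped either.

**Theorem 12.** Let $\lambda^u=\lambda^v=2$, $f^u=0$, $f^v=8(2-x)u$ and $g(v,t)=|v|$, with $w_0\equiv(\delta,\delta)$ and $\delta>0$. There is an absolute constant $c>0$ such that every piecewise constant input gives

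$$
\|w(\cdot,t)\|\ge c\,\delta\,e^{-10n(t)},\qquad t\ge0.
$$

In particular, decay at rate $\gamma$ requires $\liminf_{t\to\infty}n(t)/t\ge\gamma/10$.

*Proof.* Here $T=1$, $\kappa(\xi)=4(2-\xi)$, and $G=|y|$ for $t\ge0$. We have $u\ge0$, so $v$ is nondecreasing along its characteristics. This gives $G\ge\delta$ on $[-1,0)$.

Let $I_j=[j/2,(j+1)/2)$ and $m_j=\int_{I_j}G$, so that $m_{-1}\ge\delta/2$. For $j\ge0$, let $n_j$ count the updates at positive times in $I_j$. Between updates in $I_j$, differentiation of (14) gives, almost everywhere,

$$
y'(t)=8G(t)-4G(t-1)-4\int_{t-1}^tG\le8|y(t)|-4m_{j-1}.
$$

Take an update-free subinterval of $I_j$ of length $h$. Multiply the inequality by the distance to the endpoints, which is at most $1/4$, and integrate by parts. This gives $h^2m_{j-1}\le3\int|y|$ on that subinterval. Summing over at most $n_j+1$ subintervals of total length $1/2$ yields

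$$
m_j\ge\frac{m_{j-1}}{12(n_j+1)}.\tag{18}
$$

Now consider a run $j=i,\dots,i'$ with $n_j=0$, on which $U\equiv\bar U$. We claim that $m_j\ge m_{i-1}/629$ throughout the run.

Equation (14) gives $m_j\ge2m_{j-1}-|\bar U|/2$. If $|\bar U|\le2m_{i-1}$, induction shows that $m_j\ge m_{i-1}$.

Suppose instead that $|\bar U|>2m_{i-1}$. The case $j=i$ is covered by (18). For $j>i$, integrate $|\bar U|\le|y|+8(m_j+m_{j-1}+m_{j-2})$ over $I_j$ and use (18) twice:

$$
m_{i-1}<|\bar U|/2\le5m_j+4m_{j-1}+4m_{j-2}\le629\,m_j .
$$

This proves the claim.

Let $I_j$, $j\ge-1$, be the last interval completed by time $t$, and write $n=n(t)$. The indices $0,\dots,j$ contain at most $n+1$ maximal runs. By (18), each remaining index $i$ costs a factor of at most $12(n_i+1)\le24^{n_i}$. Since $I_j\subset[t-1,t]$,

$$
\|p(t)\|\ge2m_j\ge\delta\,629^{-n-1}24^{-n}\ge\delta e^{-10n}/629 .
$$

The result follows from (3). ∎

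## V. Conclusion

For globally Lipschitz systems (1) with coefficients of bounded variation and a known model, the worst-case number of updates needed for exponential stabilization has order $\int_0^tds/H(s)$, where $H$ measures smoothness at the origin. The number is finite if $H$ is unbounded and the linearization is time-invariant. The linear count that follows from a constant dwell time is therefore optimal in the Lipschitz class, but far from optimal for smooth systems.

The constants have not been optimized, and the lower bounds concern worst cases within each class. Output feedback and reflection at the actuated end are not covered. The latter removes the smoothing behind Lemma 3 and would need a different argument.
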